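# A Covering Proof of the Isotuning Theorem, With an Application to Scale-Free FTRL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isotuning theorem of Orseau and Hutter says that a learning rate which keeps the two terms of a regret bound equal loses at most a factor 2 against the best constant rate. We prove the full theorem by comparing the length of an interval with the total length of a cover. The proof uses no induction, minimizer, crossing time, case distinction or continuity. The same cover gives the off-by-one and square-root bounds used in applications, without the isopoint lemma or an auxiliary sequence. As an illustration we give a short, self-contained analysis of isoFTRL, with one smaller constant.

## 1 INTRODUCTION

An online learner plays points $\mathbf x_1,\mathbf x_2,\dots$ of a convex set against convex losses, and is judged by its regret against a fixed point $\mathbf x^*$. For many algorithms with learning rates $\eta_t$, the analysis ends with a trade-off such as

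$$\mathcal R_T(\mathbf x^*)\ \le\ \frac q{\eta_T}+\sum_{t=1}^T\eta_t a_t. \tag{1}$$

Bartlett et al. (2007) and de Rooij et al. (2014) keep such terms equal at every round. Orseau and Hutter (2021) call this rule *isotuning*. With $X_t=q/\eta_t$, they write it as $X_t=X_{t-1}+g_t(X_t)$ and allow general non-increasing functions $g_t$. The main part of their central theorem is the inequality $X_T\le x+\sum_t g_t(x)$ for all $x>0$.

The two earlier arguments we know both follow the sequence through time. Bartlett et al. treat a special case by induction on $T$, with two cases in the inductive step. Orseau and Hutter choose an optimal $x$, locate the first round at which $X_t$ reaches it, and deal separately with the case where no such round exists.

We instead view the increments of $X$ as intervals on the real line. Those that end above $x$ cover $(x,X_T]$, and interval $t$ among them has length at most $g_t(x)$. Adding the lengths gives the inequality.

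Section 3.1 contains the complete proof of the theorem. The later sections are not needed for it. They show that the cover also replaces several supporting lemmas (Section 3.2), apply it to FTRL (Section 4), and compare it with earlier work (Section 5).

## 2 NOTATION AND BACKGROUND

The horizon $T\ge0$ is arbitrary, $[T]=\{1,\dots,T\}$, and sums and maxima over $t$ range over $[T]$. The interval $(a,b]$ is empty when $b\le a$. Given functions $g_t$ with values in $[0,\infty]$, put

$$M_T(x)=x+\sum_t g_t(x),\qquad M_T^*=\inf_{x>0}M_T(x).$$

The only fact needed for the main theorem is that an interval is no longer than the total length of finitely many intervals that cover it.

## 3 GENERAL THEORY

### 3.1 Isotuning

**Definition 1 (Isotuning sequence).** Let $g_t:[0,\infty)\to[0,\infty]$ be non-increasing for every $t\ge1$. We call $(X,g)$ an *isotuning sequence* if the numbers $X_t\in[0,\infty)$ satisfy

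$$X_0=0,\qquad X_t=X_{t-1}+g_t(X_t).$$

Orseau and Hutter also require each $g_t$ to be continuous with a finite limit at infinity, which makes the recursion solvable. Every sequence they consider therefore satisfies Definition 1.

**Theorem 2 (Isotuning; Orseau and Hutter, 2021).** For every isotuning sequence and every $T\ge0$,

$$\tfrac12M_T^*\ \le\ \tfrac12M_T(X_T)\ \le\ X_T=\sum_t g_t(X_t)\ \le\ M_T^*.$$

*Proof.* The *steps* $(X_{t-1},X_t]$ partition $(0,X_T]$ and have lengths $g_t(X_t)$. For any $x>0$, the steps that end above $x$ cover $(x,X_T]$. Since each $g_t$ is nonnegative and non-increasing,

$$\boxed{\ X_T-x\ \le\sum_{t:\,X_t>x}g_t(X_t)\ \le\ \sum_t g_t(x).\ } \tag{2}$$

Hence $X_T\le M_T^*$. No step ends above $X_T$, so

$$X_T=\sum_t g_t(X_t)\ \ge\ \sum_t g_t(X_T)=M_T(X_T)-X_T.$$

Finally, $M_T^*\le M_T(X_T+\varepsilon)\le M_T(X_T)+\varepsilon$ for every $\varepsilon>0$. ∎

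The $\varepsilon$ appears only because the infimum excludes $0$, which is a possible value of $X_T$.

**Example 3.** In (1), take $X_t=q/\eta_t$ and $g_t(x)=qa_t/x$. The right-hand side of (1) is then $2X_T\le2M_T^*$, while $M_T^*=2\sqrt{q\sum_t a_t}$ is its infimum over constant rates.

**Remark 4.** Both ends of Theorem 2 are attained at $T=1$. For $g_1\equiv1$ we have $X_1=M_1^*=1$. For $g_1(x)=\max\{2-x,0\}$ we have $X_1=1$ and $M_1^*=2$.

### 3.2 Offsets and a Refined Bound

In applications the recursion is usually an inequality, and the argument of $g_t$ is shifted. The cover needs only upper bounds on the step lengths, and a shift does not change those lengths.

**Proposition 5 (Offsets).** Let $\Delta_0=0$ and $\Delta_t=\Delta_{t-1}+\delta_t$ with $\delta_t\ge0$. Let $b\ge0$, and let $g_t:(0,\infty)\to[0,\infty]$ be non-increasing. Suppose that $\delta_t\le g_t(\Delta_t-b)$ for all $t\in[T]$ with $\Delta_t>b$. Then:

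(i) $\Delta_T\le b+M_T^*$.

(ii) If $g_t(y)=c_t/y$ with $c_t\ge0$, then $\Delta_T\le b+\sqrt{2\sum_t c_t}$.

*Proof.* Put $X_t=\Delta_t-b$. We may assume $X_T>0$. The steps now partition $(-b,X_T]$, and a step that ends above $0$ has length at most $g_t(X_t)$. Thus (2) holds as written, which gives (i). For (ii), integrate $y$ over the cover of $(0,X_T]$:

$$\tfrac12X_T^2=\int_0^{X_T}y\,dy\ \le\sum_{t:\,X_t>0}X_t\,\delta_t\ \le\ \sum_t c_t.\qquad∎$$

**Remark 6.** For time-varying offsets $b_t$, take $b=\max\{0,b_1,\dots,b_T\}$. In particular, the off-by-one condition $\delta_t\le g_t(\Delta_{t-1})$ is handled by any $b\ge\max_t\delta_t$.

## 4 APPLICATION: SCALE-FREE FTRL

We now derive the isoFTRL guarantee of Orseau and Hutter from Proposition 5.

Let $\mathcal X\subseteq\mathbb R^N$ be non-empty, closed and convex, with diameter $D\le\infty$ in a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. Let $R:\mathcal X\to[0,\infty)$ be differentiable and 1-strongly convex in this norm. Losses are linear, so $\mathcal R_T(\mathbf x^*)=\sum_t\langle\ell_t,\mathbf x_t-\mathbf x^*\rangle$. We use one standard fact: if $\mathbf z$ minimizes a $\mu$-strongly convex function $F$ over $\mathcal X$, with $\mu\geq 0$, then

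$$F(\mathbf x)\ \ge\ F(\mathbf z)+\tfrac\mu2\|\mathbf x-\mathbf z\|^2\qquad\text{for all }\mathbf x\in\mathcal X. \tag{3}$$

The algorithm has a parameter $q>0$ and starts from $\Delta_0=0$. Write $u_t=\sqrt{q/2}\,\|\ell_t\|_*$, and call round $t$ *null* if $u_t>\Delta_{t-1}$. Set $\tilde\ell_t=0$ on null rounds and $\tilde\ell_t=\ell_t$ on the others. With $0/0=0$, define

$$\delta_t=\frac{u_t^2}{\max\{u_t,\Delta_{t-1}\}},\qquad \Delta_t=\Delta_{t-1}+\delta_t,\qquad F_t(\mathbf x)=\sum_{s<t}\langle\tilde\ell_s,\mathbf x\rangle+\frac{\Delta_{t-1}}qR(\mathbf x).$$

IsoFTRL plays $\mathbf x_t=\arg\min_{\mathcal X}F_t$. While $\Delta_{t-1}=0$ we have $F_t=0$, and it plays $\mathbf x_1=\arg\min_{\mathcal X}R$.

If all losses vanish, so does the regret. Otherwise the first round with a non-zero loss is null, and we let $\tau$ be the last null round in $[T]$.

**Theorem 7 (isoFTRL).** We have $\|\ell_\tau\|_*^2\ge\sum_{t<\tau}\|\ell_t\|_*^2$, and for all $\mathbf x^*\in\mathcal X$,

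$$\begin{aligned}\mathcal R_T(\mathbf x^*)\le{}&\left(\sqrt q+\frac{R(\mathbf x^*)}{\sqrt q}\right)\left(\sqrt{\sum_t\|\ell_t\|_*^2}+\frac1{\sqrt2}\max_t\|\ell_t\|_*\right)\\&+2\min\left\{D,\ \sqrt{2R(\mathbf x^*)}+\sqrt{2q\tau}\right\}\|\ell_\tau\|_*.\end{aligned}$$

The original bound has $2\sqrt{2q\tau}$ inside the minimum.

*Proof.* **Bounding $\Delta_t$.** By definition, $\delta_t\le u_t$ and $\delta_t\Delta_{t-1}\le u_t^2$. Hence Proposition 5(ii) applies with $b=\max_t u_t$ and $c_t=u_t^2$. Also $\max\{u_s,\Delta_{s-1}\}\le\Delta_s$, so $u_s^2\le\delta_s\Delta_t$ for $s\le t$. These two observations give

$$\Delta_T\le\sqrt{2\sum_t u_t^2}+\max_t u_t,\qquad\qquad\sum_{s\le t}u_s^2\le\Delta_t^2. \tag{4}$$

The second inequality and $u_\tau>\Delta_{\tau-1}$ prove the first claim.

**Ordinary rounds.** With $d=\|\mathbf x_{t+1}-\mathbf x_t\|$, every round satisfies

$$\begin{aligned}F_{t+1}(\mathbf x_{t+1})&\overset{(a)}\ge F_t(\mathbf x_{t+1})+\langle\tilde\ell_t,\mathbf x_{t+1}\rangle\\&\overset{(b)}\ge F_t(\mathbf x_t)+\langle\tilde\ell_t,\mathbf x_t\rangle+\frac{\Delta_{t-1}}{2q}d^2-\|\tilde\ell_t\|_*d\\&\overset{(c)}\ge F_t(\mathbf x_t)+\langle\tilde\ell_t,\mathbf x_t\rangle-\delta_t.\end{aligned}$$

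Here (a) uses $R\ge0$, and (b) uses (3) and Hölder's inequality. Step (c) is immediate if $\tilde\ell_t=0$. Otherwise $\Delta_{t-1}\ge u_t>0$, and the quadratic in $d$ has minimum $-u_t^2/\Delta_{t-1}=-\delta_t$.

Sum over $t$, using $F_1=0$ and $F_{T+1}(\mathbf x_{T+1})\le F_{T+1}(\mathbf x^*)$:

$$\sum_t\langle\tilde\ell_t,\mathbf x_t-\mathbf x^*\rangle\le\left(1+\frac{R(\mathbf x^*)}q\right)\Delta_T.$$

By (4), this is at most the first term of the bound.

**Null rounds.** Let $t\le\tau$ with $\Delta_{t-1}>0$. Then $\mathbf x_t$ minimizes $R+\langle\theta,\cdot\rangle$, where $\theta=\frac q{\Delta_{t-1}}\sum_{s<t}\tilde\ell_s$. Adding (3) for this function to (3) for $R$ gives $\|\mathbf x_t-\mathbf x_1\|^2\le\langle\theta,\mathbf x_1-\mathbf x_t\rangle$. By Cauchy–Schwarz and (4),

$$\|\mathbf x_t-\mathbf x_1\|\le\|\theta\|_*\le\frac{\sqrt{2q}}{\Delta_{t-1}}\sum_{s<t}u_s\le\sqrt{2q\tau}.$$

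If $\Delta_{t-1}=0$, then $\mathbf x_t=\mathbf x_1$. Moreover, (3) gives $\|\mathbf x_1-\mathbf x^*\|\le\sqrt{2R(\mathbf x^*)}$. So for all $t\le\tau$,

$$\|\mathbf x_t-\mathbf x^*\|\le\min\left\{D,\ \sqrt{2R(\mathbf x^*)}+\sqrt{2q\tau}\right\}.$$

On null rounds $\delta_t=u_t$, so $\sum_{t\text{ null}}u_t\le\Delta_\tau\le2u_\tau$. Equivalently, $\sum_{t\text{ null}}\|\ell_t\|_*\le2\|\ell_\tau\|_*$. By Hölder's inequality, the regret on null rounds is at most the second term of the bound. ∎

## 5 RELATED WORK

**Isotuning.** Theorem 2 is due to Orseau and Hutter (2021, Section 3.1). Its precursor is Lemma 3.1 of Bartlett et al. (2007), whose two-case induction extends to general $g_t$ and is reused, for example, by Luo et al. (2022). Both earlier proofs are short, and both use the comparison $g_t(X_t)\le g_t(x)$ for $X_t\ge x$, which we take from them. Up to ties, the terms kept in (2) are those from Orseau and Hutter's crossing time onward.

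The simplification lies in how these comparisons are added up. With the cover there is no round to locate and no hypothesis to carry from one round to the next, and $x>X_T$ needs no separate treatment. The one-line lower bound is the same as in Orseau and Hutter.

**Offsets.** Orseau and Hutter reach the bounds of Proposition 5 in three stages. They introduce an auxiliary isotuning sequence, which exists by the intermediate value theorem. They compare it with $\Delta$ by an induction that invokes their isopoint lemma twice. They then bound it by the isotuning theorem or by a separate convexity lemma. They also note that a change of variables can give bounds of type (i). Proposition 5 obtains both final bounds directly, without the intermediate comparison.

**Square-root bounds.** Bounds of type (ii) appear in de Rooij et al. (2014), where they are proved by telescoping $\Delta_t^2$. Reading increments as adjacent intervals is familiar from the sum–integral comparisons used for adaptive rates (see Orabona, 2019). Inequality (2) can be seen as such a comparison for the indicator of $(x,\infty)$.

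**FTRL.** The algorithm, the bounds (4) and the split into ordinary and null rounds come from Orseau and Hutter, who build on Orabona and Pál (2018). The telescoping of $F_t(\mathbf x_t)$ and the stability of strongly convex minimizers are standard (see McMahan, 2017). Measuring the distance from $\mathbf x_1$ with the latter is what saves the factor 2 in Theorem 7.

## 6 CONCLUSION

The upper bound of the isotuning theorem says that the steps ending above $x$ are long enough to cover $(x,X_T]$. Shifting this cover gives the offset bound, and integrating $y$ over it gives the square-root bound.

## References

- P. L. Bartlett, E. Hazan and A. Rakhlin. Adaptive online gradient descent. *NIPS*, 2007.
- S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR* 15, 2014. arXiv:1301.0534.
- H. Luo, M. Zhang and P. Zhao. Adaptive bandit convex optimization with heterogeneous curvature. *COLT*, 2022. arXiv:2202.06150.
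- H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR* 18, 2017.
- F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
- F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science* 716, 2018. arXiv:1601.01974.
- L. Orseau and M. Hutter. Isotuning with applications to scale-free online learning. arXiv:2112.14586, 2021.
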